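# Efficient Interaction Indices Are Universal: The Limits of Weber's Theorem for Attribution-Based Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weber's theorem states that the efficient probabilistic values of a cooperative game are exactly the random-order values. It reduces the choice among these feature attribution rules to the choice of a distribution on orderings. Gevaert and Saeys (2024) left open whether the same holds for interaction indices. We show that it holds at order $k$ on $d$ features only for $k\in\{1,d-1,d\}$, and we identify the additional axiom that restores it at every order. We then prove that without this axiom there is no substitute for random orders. For every fixed $k\ge2$, every rational polytope is a face of the set of efficient probabilistic indices, on a number of features that is logarithmic in the size of the polytope. Any family of these indices whose mixtures reproduce all others, even up to a constant error, has doubly exponentially many members. Finally, deciding whether all of them rank one group of interactions above another is EXP-complete, whereas it is coNP-complete at order one.

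## 1. Introduction

Attribution methods that satisfy the same axioms can give different explanations of the same prediction. To select a method, or to find out whether a conclusion depends on the selection, one needs a description of *all* methods that the axioms allow. Gevaert and Saeys (2024) show that a removal-based attribution method consists of a cooperative game, derived from the model, and a value or interaction index applied to that game. A classification of such methods therefore requires a classification of indices.

For attributions to single features, this classification is classical. Weber (1988) proved that every efficient probabilistic value adds the features in a random order and credits each with its expected marginal contribution. This has three practical consequences. A rule can be *specified* by a distribution on orderings, which is how causal knowledge enters asymmetric Shapley values (Frye et al., 2020). It can be *estimated* by sampling orderings, and each sample satisfies the axioms exactly. A linear claim about an explanation can be *checked* against all rules, because any failure is witnessed by one ordering.

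For interactions, the Shapley-Taylor index (Sundararajan et al., 2020) is also an average over orderings, and it remains efficient under any distribution on orderings. Gevaert and Saeys (2024, Section 4.3.3) leave open whether every probabilistic index that satisfies Interaction Efficiency and Interaction Distribution arises in this way.

We answer this question, and also the broader one of whether *any* family of simple rules can play the role of orderings. Let $W_{d,k}$ be the polytope of efficient probabilistic indices of order $k$ on $d$ features.

1. **The missing axiom.** An index in $W_{d,k}$ is a random-order index if and only if it satisfies Additive Redundancy, an axiom about duplicated features. The axiom is automatic exactly when $k\in\{1,d-1,d\}$ (Theorem 4 and Corollary 5).
2. **Universality.** For $k\ge2$, every rational polytope described by $B$ bits is affinely isomorphic to a face of $W_{d,k}$ with $d=k+O(\log B)$ (Theorem 10).
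3. **No approximate representation.** For fixed $k\ge2$, a family in $W_{d,k}$ whose mixtures approximate every index to a small constant accuracy has $2^{2^{\Omega(d)}}$ members. Some of them need exponentially many model evaluations (Theorem 11).
4. **Provable intractability.** For $k\ge 2$, checking a comparison of interactions against all indices in $W_{d,k}$ is EXP-complete (Theorem 12).

Table 1 summarizes the contrast between the orders.

| | Order $1$ | Any fixed order $k\ge2$ |
|---|---|---|
| Faces | $0/1$ polytopes | all rational polytopes |
| Number of extreme indices | $d!$ | $2^{2^{\Theta(d)}}$ |
| Generators needed for constant accuracy | at most $d!$ | $2^{2^{\Theta(d)}}$ |
| Evaluations per sample that satisfies the axioms | $d+1$ | $2^{\Theta(d)}$ in the worst case |
| Checking a comparison for all indices | coNP-complete | EXP-complete |

*Table 1: Efficient probabilistic indices at order one and at higher orders.*

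Section 2 discusses earlier work, and Sections 3 and 4 give the definitions. Section 5 characterizes random-order indices. Section 6 develops the construction from which Section 7 derives the three main theorems. Section 8 concludes. All proofs are in Appendix A.

## 2. Related Work

Probabilistic interaction indices were axiomatized by Fujimoto et al. (2006). Sundararajan et al. (2020) introduced the Shapley-Taylor index and proved its uniqueness under anonymity. Frye et al. (2020) and Il Idrissi et al. (2025) argue for using non-anonymous members of Weber's class in explanations. Barceló et al. (2025) and Uribarri and Matakos (2026) study the cost of computing a given index. Our results concern the whole class of indices allowed by the axioms.

The closest earlier work is combinatorial. Grabisch and Miranda (2008) study partitions of the Boolean lattice into intervals in connection with the $k$-additive core. Read as an index, their Example 3 already shows that orderings of players do not suffice for $d=4$ and $k=2$. Kashimura et al. (2011) study the ways of writing a semi-elementary imset $u_{\langle A,B\mid C\rangle}$ as a sum of elementary imsets. For $|A|=2$ they prove that every *integer* representation arises by recursive splitting. At order two, our construction takes place among the *real* non-negative representations of this same imset. Hemmecke et al. (2008) had shown that real and integer combinations of elementary imsets can differ. We know of no earlier version of Theorems 4, 10, 11 or 12.

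Several of our tools are borrowed. Decomposing a flow on the Boolean lattice into paths underlies Weber's theorem and the related theorem of Falmagne (1978), as made explicit by Fiorini (2004). The idea that flows with equality constraints can express arbitrary linear programs is due to Itai (1978). Our universality statement is modelled on that of De Loera and Onn (2006) for three-way transportation polytopes. We also use the encoding of circuits by linear programs (Dobkin et al., 1979) and the method of succinct instances (Papadimitriou and Yannakakis, 1986).

## 3. Notation

The players, or features, are $[d]=\{1,\dots,d\}$. We omit braces around singletons. A *game* is a function $v:2^{[d]}\to\mathbb R$ with $v(\emptyset)=0$. For disjoint sets $S$ and $T$, the discrete derivative is
$$\Delta_Sv(T)=\sum_{I\subseteq S}(-1)^{|S|-|I|}v(T\cup I).$$
We call $T$ a *context* of $S$. The pair $(S,T)$ *covers* $R$ if $S\subseteq R\subseteq S\cup T$. The unanimity games $u_R(X)=\mathbf 1[R\subseteq X]$, for $R\ne\emptyset$, form a basis of the space of games, and
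$$\Delta_Su_R(T)=\mathbf 1[(S,T)\text{ covers }R].\tag{1}$$

The *cube* on a set $Z$ is the directed graph on the subsets of $Z$ that has an edge $(Y,z)$ from $Y$ to $Y\cup z$ for each $z\notin Y$. A *unit flow* is a non-negative weighting of its edges that sends one unit from $\emptyset$ to $Z$ and is conserved at every other vertex.

## 4. Game Theory

**Definition 1 (Admissible index).** Let $1\le k\le d$. An *admissible index of order $k$* is a family
$$\phi_S(v)=\sum_{T\subseteq[d]\setminus S}p(S,T)\,\Delta_Sv(T),\qquad 1\le|S|\le k,$$
in which each $p(S,\cdot)$ is a probability distribution and $\sum_S\phi_S(v)=v([d])$ for every game $v$. We write $W_{d,k}$ for the set of these indices.

These are the probabilistic interaction indices of order $k$ that satisfy Interaction Efficiency. An index determines its weights. Indeed, for a family $\mathcal T$ of contexts of $S$, the game $v_{S,\mathcal T}(X)=\mathbf 1[S\subseteq X,\ X\setminus S\in\mathcal T]$ satisfies
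$$\phi_S(v_{S,\mathcal T})=\sum_{T\in\mathcal T}p(S,T).\tag{2}$$

**Lemma 2.** *An admissible index has $\phi_S(v)=\Delta_Sv(\emptyset)$ for $|S|<k$, and its weights satisfy*
$$\sum_{\substack{|S|=k\\(S,T)\text{ covers }R}}p(S,T)=1\qquad\text{for all }R\text{ with }|R|\ge k.\tag{3}$$
*Conversely, every non-negative solution of (3) defines an admissible index.*

By the first statement, Interaction Distribution holds automatically. Hence $W_{d,k}$ is exactly the class in the question of Gevaert and Saeys. From now on, all pairs $(S,T)$ have $|S|=k$, and we identify $W_{d,k}$ with the polytope of non-negative solutions of (3).

For an ordering $\pi$ of the players, let $\pi^S$ be the set of players that precede every member of $S$. A *random-order index* has weights $p(S,T)=\Pr[\pi^S=T]$ for some random ordering $\pi$. It is admissible, since $(S,\pi^S)$ covers $R$ exactly when $S$ consists of the last $k$ members of $R$. The uniform distribution gives the Shapley-Taylor index.

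## 5. Random-Order Interaction Indices

A set $A$ consists of *substitutes* in $v$ if $v(T\cup X)=v(T\cup A)$ for all $T\subseteq[d]\setminus A$ and all non-empty $X\subseteq A$. This describes copies of a feature, any one of which is as good as all of them. An interaction among substitutes measures only their redundancy.

**Definition 3 (Additive Redundancy).** An index of order $k$ satisfies *Additive Redundancy* if, for every monotonic game $v$ and every set $A$ of substitutes in $v$, there are numbers $r_i\ge0$ such that
$$\phi_S(v)=(-1)^{k-1}\sum_{i\in S}r_i\qquad\text{for all }S\subseteq A\text{ with }|S|=k.$$

Thus each copy accounts for a fixed share of the redundancy, whichever other copies it is grouped with.

**Theorem 4.** *An admissible index is a random-order index if and only if it satisfies Additive Redundancy.*

For $k=1$ the axiom only asks that $\phi_i(v)\ge0$ on monotonic games. Theorem 4 then reduces to Weber's theorem.

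**Corollary 5.** *Every index in $W_{d,k}$ is a random-order index if and only if $k\in\{1,d-1,d\}$.*

The difference can be large on simple models. Let $k=2$ and $Z=\{z_1,\dots,z_n\}$. The model $(a_1+\dots+a_n)z_1\cdots z_n$ gives the game $v=\sum_iu_{Z\cup a_i}$, with total worth $n$. A random-order index gives the pair $\{a_i,z_i\}$ at most the probability that $z_i$ is the last member of $Z$. These $n$ pairs therefore receive at most $1$ in total.

Now start from the ordering $z_1,\dots,z_n,a_1,\dots,a_n$. For each $i$, choose a separate ordering of $Z$ that ends in $z_i$, and give $\{a_i,z\}$ the predecessors of $z$ in that ordering as its context. These pairs still cover each set $a_i\cup Y$ with $\emptyset\ne Y\subseteq Z$ exactly once, so the index is admissible. It assigns the entire worth $n$ to the pairs $\{a_i,z_i\}$.

This example suggests replacing single orderings by nested systems of orderings, or by all indices that use one context per interaction. The next two sections show that no repair of this kind works.

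## 6. Encoding Networks in Interaction Indices

Throughout this section, $k\ge2$. We split the players into a set $K$ of size $k-2$, two players $a$ and $b$, and a set $Z$ of size $d-k$.

### 6.1 Three coupled flows

A $k$-set is *active* if it has the form $S=K\cup\{c,z\}$ with $c\in\{a,b\}$ and $z\in Z$. Its contexts have the form $T=P\cup Y$, where $P\subseteq\{a,b\}\setminus c$ and $Y\subseteq Z\setminus z$. We regard such an *active pair* as the edge $(Y,z)$ of the cube on $Z$, together with a *type* $c|P$. The four types are written $a$, $b$, $a|b$ and $b|a$.

Weights on active pairs are then four edge weightings $J_a,J_b,J_{a|b},J_{b|a}$. For non-empty $Q\subseteq\{a,b\}$, let $J^Q$ be the sum of the $J_{c|P}$ with $c\in Q\subseteq P\cup c$:
$$J^{a}=J_a+J_{a|b},\qquad J^{b}=J_b+J_{b|a},\qquad J^{ab}=J_{a|b}+J_{b|a}.$$

Let $\mathcal R$ be the family of coalitions that contain $K$ and meet both $\{a,b\}$ and $Z$. It is closed under taking supersets, and active pairs cover only members of $\mathcal R$.

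Fix an ordering $\pi$ that lists $Z$, then $a$ and $b$, then $K$. The *default context* of $K\cup\{a,b\}$ is $\emptyset$. The default context of every other non-active $k$-set $S$ is $\pi^S$.

**Lemma 6.** *The default pairs cover every $R\notin\mathcal R$ with $|R|\ge k$ exactly once, and cover no member of $\mathcal R$. Non-negative weights on the active pairs cover every member of $\mathcal R$ with total weight one if and only if $J^a$, $J^b$ and $J^{ab}$ are unit flows.*

At order one, efficiency describes a single flow, which decomposes into paths. Here three flows share four weightings, and this coupling can force different edges to carry equal amounts.

### 6.2 Twin networks

**Definition 7 (Twin network).** A *twin network* of depth $L\ge2$ and label length $m$ has a source $s$ in layer $0$ and a sink $t$ in layer $L$. Each layer $0<\ell<L$ has one *inner node* for every label in $\{0,1\}^m$. Each arc has colour $1$ or $2$ and leads from some layer $\ell-1$ to layer $\ell$. We call $\ell$ its *stage*.

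A non-negative weighting of the arcs is a *balanced flow* if each colour sends one unit from $s$ to $t$ and, at every inner node $w$,
$$\mathrm{in}_1(w)=\mathrm{out}_1(w)=\mathrm{in}_2(w)=\mathrm{out}_2(w).$$
Here $\mathrm{in}_j(w)$ and $\mathrm{out}_j(w)$ are the total weights of colour $j$ that enter and leave $w$.

Suppose that $|Z|\ge L(3m+2)$. We divide $Z$ into the following disjoint parts:

- a *label block* $Z_\ell$, which is a copy of $[m]\times\{0,1\}$, for each inner layer $\ell$;
- a *clock* $C_\ell$ of $m$ players, and one *marker* of each colour, for each stage $\ell$;
- any remaining players, which are called *idle*.

For an inner node $w$ in layer $\ell$ with label $x$, put $\langle w\rangle=\{(i,x_i):i\in[m]\}\subseteq Z_\ell$. Its *junction* $Y_w$ consists of $\langle w\rangle$, all earlier label blocks, and the clocks and markers of stages $1,\dots,\ell$. Put $Y_s=\emptyset$ and $Y_t=Z$.

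Take any nodes $w,w'$ in layers $\ell-1,\ell$ and any colour, whether or not they form an arc. Their *wire* is the path in the cube from $Y_w$ to $Y_{w'}$ that adds, one player at a time:

1. the marker of that colour for stage $\ell$;
2. the members of $\langle w'\rangle$ in order of $i$, if $w'\ne t$;
3. the members of $C_\ell$ in a fixed order;
4. the members of $Z_{\ell-1}\setminus\langle w\rangle$ in order of $i$, if $w\ne s$, followed by the idle players in a fixed order, if $w'=t$;
5. the other marker for stage $\ell$.

Step 2 writes the new label, and step 4 erases the old one by filling its block. The $m$ edges of step 3 are the *clock edges* of the wire. All edges of a wire receive the following type.

| | odd stage | even stage |
|---|---|---|
| colour 1 | $a$ | $b$ |
| colour 2 | $b\vert a$ | $a\vert b$ |

An active pair is *allowed* if it is an edge of a wire and has the type of that wire, except that the clock edges of wires that are not arcs are excluded.

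**Proposition 8.** *The admissible indices whose weights are supported on default and allowed pairs form a face of $W_{d,k}$. This face is affinely isomorphic to the polytope of balanced flows of the network.*

### 6.3 Stability

We also need to understand indices that are only close to this face. For $\psi\in W_{d,k}$, let $\eta_S(\psi)$ be the total weight of the pairs $(S,T)$ that are neither default nor allowed. The *leak* of $\psi$ is
$$\eta(\psi)=\sum_{|S|=k}m^{-|S\cap Z|}\,\eta_S(\psi).$$
The index $\psi$ induces a weighting of the arcs. Each arc receives the average weight that $\psi$ gives to the $m$ typed clock edges of its wire. Call an inner node *used* if it is incident to an arc.

**Proposition 9.** *Suppose that $m\ge4k$, and that the labels of distinct used nodes in each layer have Hamming distance at least $m/4$. Then the arc weighting induced by any $\psi\in W_{d,k}$ satisfies*
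$$|\mathrm{in}_2(t)-1|+\sum_{w\text{ inner}}\Big(|\mathrm{in}_1(w)-\mathrm{out}_2(w)|+|\mathrm{in}_2(w)-\mathrm{out}_1(w)|+|\mathrm{in}_2(w)-\mathrm{out}_2(w)|\Big)=O(\eta(\psi)),$$
*where the implied constant depends only on $k$ and $L$.*

The factors $m^{-|S\cap Z|}$ are essential. When $|Z|=O(m)$, they offset the number of sets $S$. An error of $\varepsilon$ in *every* interaction then causes a total imbalance of only $O(\varepsilon)$, independently of $d$.

## 7. Universality and Its Consequences

### 7.1 The universality theorem

For $M\in\{-1,0,1\}^{r\times n}$, put
$$\Pi(M)=\Big\{y\in\mathbb R^n:\ y\ge0,\ \sum_jy_j=1,\ My=0\Big\}.$$

**Theorem 10 (Universality).** *Let $k\ge2$. If $d\ge k+12\lceil\log_2(rn+1)\rceil+8$, then $\Pi(M)$ is affinely isomorphic to a face of $W_{d,k}$. Consequently, every non-empty rational polytope given by inequalities of total bit size $B$ is affinely isomorphic to a face of $W_{d,k}$ with $d=k+O(\log B)$.*

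The logarithmic rate is optimal, because $W_{d,k}$ has dimension at most $3^d$.

### 7.2 No approximate representation

Theorem 10 leaves open the possibility that every admissible index is close to a mixture of simple ones, which would be enough in practice. We measure closeness by the largest error in a single attribution for a binary classifier:
$$\mathrm{dist}(\phi,\psi)=\max_S\ \max_{v\text{ a }\{0,1\}\text{-valued game}}|\phi_S(v)-\psi_S(v)|.$$

**Theorem 11.** *For every $k\ge2$ there is $\varepsilon>0$ such that the following hold for all sufficiently large $d$.*

*(a) If $\mathcal E\subseteq W_{d,k}$, and every admissible index is within distance $\varepsilon$ of a convex combination of members of $\mathcal E$, then $|\mathcal E|\ge2^{2^{d/200}}$.*

*(b) There is $\phi\in W_{d,k}$ with the following property. If $\psi$ is a random admissible index with $\mathrm{dist}(\phi,\mathbb E\psi)\le\varepsilon$, then with probability at least $1/2$, the index $\psi$ depends on the worths of at least $2^{d/200}$ coalitions.*

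Part (a) excludes every family whose members have descriptions of polynomial length. This includes the family of all indices with one context per interaction. An extreme point of $W_{d,k}$ is determined by its support, so there are at most $2^{3^d}$ of them. By (a), their number is $2^{2^{\Theta(d)}}$.

Part (b) shows that permutation sampling has no general analogue. Each interaction can still be estimated cheaply by sampling its contexts. What is lost is a cheap, nearly unbiased scheme in which every sample is itself an admissible index.

### 7.3 Checking a conclusion against all indices

Consider the following problem, which we call $\mathrm{Dominance}_k$. The input is a Boolean circuit that computes an integer-valued game $v$ in binary, together with disjoint families $\mathcal A$ and $\mathcal B$ of $k$-sets. The question is whether
$$\sum_{S\in\mathcal A}\phi_S(v)>\sum_{S\in\mathcal B}\phi_S(v)\qquad\text{for every }\phi\in W_{d,k}.$$
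A positive answer means that this conclusion about the model does not depend on which index is selected.

**Theorem 12.** *$\mathrm{Dominance}_1$ is coNP-complete. For every fixed $k\ge2$, $\mathrm{Dominance}_k$ is EXP-complete under polynomial-time many-one reductions.*

By the time hierarchy theorem, there is unconditionally no polynomial-time algorithm for $k\ge2$. Unless $\mathrm{NP}=\mathrm{EXP}$, failures of dominance also have no short, efficiently checkable witnesses in general.

### 7.4 Removal-based attribution methods

These theorems apply directly to explanations of models. Remove features by replacing them with $0$, and explain the output of a model $f$ at $(1,\dots,1)$. The pointwise game is $v(T)=f(\mathbf 1_T)-f(\mathbf 0)$, and every game arises in this way from a multilinear model. Distinct admissible indices therefore give distinct attribution methods.

The corresponding anchored decomposition is minimal. All of these methods thus satisfy the Functional Null and Functional Dummy axioms (Gevaert and Saeys, 2024, Section 7.4). The complexity described above remains even after these axioms are imposed and the explained behaviour and removal operators are fixed.

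## 8. Conclusions & Future Work

Random-order interaction indices are characterized by one axiom beyond those that Weber's theorem requires. Without it, the admissible indices of any fixed order $k\ge2$ can express arbitrary linear programs of exponential size. They have no generating family of simple rules, even approximately. Restricting attention to random orders is therefore a modelling assumption, and Additive Redundancy states what that assumption is.

We have not optimized the constants in Theorem 11, and the largest possible $\varepsilon$ is unknown. Theorem 12 concerns exact comparisons for models given by circuits. Its analogues for approximate comparisons and for restricted models, such as tree ensembles, remain open.

## Appendix A. Proofs of Theorems and Propositions

### Proof of Lemma 2

By (1), all attributions for a unanimity game are non-negative, and $\phi_R(u_R)=1$ when $|R|\le k$. Let $1\le|S|<k$ and $j\notin S$. Efficiency for $u_{S\cup j}$ forces
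$$0=\phi_S(u_{S\cup j})=\sum_{T\ni j}p(S,T).$$
Hence $p(S,\emptyset)=1$.

Given this, efficiency for $u_R$ is automatic when $|R|<k$, and it is equation (3) when $|R|\ge k$. By linearity, efficiency for all unanimity games is equivalent to efficiency for all games. Finally, (3) for $|R|=k$ says that $p(R,\cdot)$ sums to one. ∎

### Proof of Theorem 4

Let $A$ consist of substitutes, and let $S\subseteq A$ have size $k$. If $T$ meets $A$, then all worths in $\Delta_Sv(T)$ are equal, so $\Delta_Sv(T)=0$. Otherwise $\Delta_Sv(T)=(-1)^{k-1}(v(T\cup A)-v(T))$. Therefore
$$\phi_S(v)=(-1)^{k-1}\sum_{T\subseteq[d]\setminus A}p(S,T)\big(v(T\cup A)-v(T)\big).\tag{4}$$

For a random ordering, let $q(T,i)$ be the probability that $T$ is the set of predecessors of $i$. Splitting according to the first member of $S$ gives
$$p(S,T)=\sum_{i\in S}q(T,i).\tag{5}$$
By (4), the axiom holds with $r_i=\sum_{T\subseteq[d]\setminus A}q(T,i)(v(T\cup A)-v(T))\ge0$.

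Conversely, assume the axiom. Fix $T$ with $|T|\le d-k$. The game $v(X)=\mathbf 1[T\subsetneq X]$ is monotonic, and $[d]\setminus T$ consists of substitutes in it. By (4), $\phi_S(v)=(-1)^{k-1}p(S,T)$ for every $k$-set $S$ disjoint from $T$. The axiom thus supplies numbers $q(T,i)\ge0$ that satisfy (5). We regard them as weights on edges of the cube on $[d]$, and show that they are conserved.

For $|U|\ge k$, let $D(U)$ be the net outflow of $q$ at the vertex $[d]\setminus U$, reduced by $1$ if $U=[d]$. Fix $R$ with $|R|\ge k$. The family $\{T:|R\setminus T|\ge k\}$ contains $\emptyset$, and no edge enters it. By (5) and (3), the edges that leave it have total weight
$$\sum_{T:\,|R\setminus T|=k}\ \sum_{i\in R\setminus T}q(T,i)=\sum_{T:\,|R\setminus T|=k}p(R\setminus T,T)=1.$$
It follows that $\sum_{U:\,|U\cap R|\ge k}D(U)=0$.

The inclusion-exclusion formula for at least $k$ events reads
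$$\mathbf 1[|X|\ge k]=\sum_{I\subseteq X,\ |I|\ge k}\gamma_{|I|},\qquad\gamma_j=(-1)^{j-k}\binom{j-1}{k-1}\ne0.$$
Applying it to $X=U\cap R$ gives
$$\sum_{I\subseteq R,\ |I|\ge k}\gamma_{|I|}\sum_{U\supseteq I}D(U)=0.$$
Induction on $|R|$ shows that $\sum_{U\supseteq R}D(U)=0$ whenever $|R|\ge k$. Downward induction then gives $D=0$.

So $q$ sends one unit out of $\emptyset$ and is conserved at every other $T$ with $|T|\le d-k$. Start at $\emptyset$, and at each such $T$ add player $i$ with probability proportional to $q(T,i)$. By induction on $|T|$, this walk uses the edge $(T,i)$ with probability $q(T,i)$. Complete the resulting sequence to an ordering in any way. By (5), the index of this random ordering is $\phi$. ∎

### Proof of Corollary 5

The case $k=1$ follows from Theorem 4, and $W_{d,d}$ is a single point. For $k=d-1$, an index is determined by the numbers $p([d]\setminus i,\{i\})$, which sum to one by (3). Any random ordering whose first player has this distribution gives the index.

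Let $2\le k\le d-2$. Start from the index of the ordering $1,\dots,d$, and let $U$ consist of the last $k-1$ players, so that $1,2,3\notin U$. Replace the pairs $(U\cup1,\emptyset)$ and $(U\cup2,\{1\})$ by $(U\cup2,\emptyset)$ and $(U\cup1,\{2\})$. The same coalitions are covered, so the new index is admissible.

With probability one, $U\cup1$ now has context $\{2\}$, while $\{2,\dots,k+1\}$ still has context $\{1\}$. These cannot both be initial segments of one ordering. ∎

### Proof of Lemma 6

Let $|R|\ge k$, and let $S$ consist of the last $k$ members of $R$ under $\pi$. Every default context of a set $S'$ is contained in $\pi^{S'}$, so the only default pair that can cover $R$ is that of $S$.

If $R\in\mathcal R$, then $S$ is active or $S=K\cup\{a,b\}\subsetneq R$. In both cases no default pair covers $R$. If $R\notin\mathcal R$, then $S$ is not active, and $S=K\cup\{a,b\}$ is possible only when $R=S$. So the default pair of $S$ covers $R$.

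Now write $R\in\mathcal R$ as $K\cup Q\cup X$, with $\emptyset\ne Q\subseteq\{a,b\}$ and $\emptyset\ne X\subseteq Z$. An edge $(Y,z)$ of type $c|P$ covers $R$ if and only if $c\in Q\subseteq P\cup c$ and $z\in X\subseteq Y\cup z$. The active weight covering $R$ is therefore
$$\sum_{(Y,z)}J^Q(Y,z)\big(u_X(Y\cup z)-u_X(Y)\big)=\sum_{Y\supseteq X}\partial J^Q(Y),$$
where $\partial$ denotes inflow minus outflow. For $X=\emptyset$ the right-hand side is always zero. By Möbius inversion, it equals one for all non-empty $X$ if and only if $\partial J^Q$ is $1$ at $Z$, $-1$ at $\emptyset$, and zero elsewhere. ∎

### Proof of Proposition 8

The set is a face, because it is obtained by setting non-negative coordinates to zero. On this face every default pair has weight one. By Lemma 6, we may identify the face with the non-negative weightings $J$ of allowed pairs for which $J^a,J^b,J^{ab}$ are unit flows.

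We first describe how wires meet. An interior vertex of a wire contains exactly one marker of its own stage, and both or neither marker of every other stage. It is therefore not a junction, and it determines the stage, colour and type. Within a stage, its cardinality determines its position along the wire.

- Up to the end of step 3, the vertex determines $w$ and the written part of $\langle w'\rangle$. Hence it determines the entire preceding part of the wire.
- From the start of step 3, the vertex determines $w'$ and the part of $Z_{\ell-1}$ that is still to be added. Hence it determines the entire remaining part of the wire.

Wires of one stage and colour thus branch out from the junctions along trees, pass through disjoint clock paths, and merge along trees.

Given non-negative arc weights $F$, route the amount $F(e)$ along the wire of each arc $e$, with the type of that wire. This map is linear. It is injective because $F(e)$ can be read off a clock edge.

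Every $J$ in the face is such a routing. At an interior vertex, all allowed edges have one type, and this type occurs in some $J^Q$. So $J$ is conserved there. It is therefore constant along each clock path, and zero on the clock paths of non-arcs. Conservation on the trees then determines all other weights.

It remains to decide when a routing gives three unit flows. The weighting $J^a$ carries colour 1 in odd stages and colour 2 in even stages. The weighting $J^b$ does the opposite, and $J^{ab}$ always carries colour 2. Conservation of all three at the junction of an inner node $w$ means
$$\mathrm{in}_1(w)=\mathrm{out}_2(w),\qquad\mathrm{in}_2(w)=\mathrm{out}_1(w),\qquad\mathrm{in}_2(w)=\mathrm{out}_2(w).\tag{6}$$
This says that the four quantities are equal. At $s$ and $t$, the conditions say that each colour has total weight one. So a routing lies in the face exactly when $F$ is balanced. ∎

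### Proof of Proposition 9

We apply efficiency to a game whose discrete derivatives are small.

**A test function.** Fix a smooth function $\rho:\mathbb R\to[0,1]$ with $\rho(0)=1$ and $\rho(x)=0$ for $x\ge1/8$. For a stage $\ell$, put $\kappa_\ell(Y)=|Y\cap C_\ell|/m$. For a used node $w$ in layer $\ell$, put
$$\delta_w(Y)=\frac{|(Y\cap Z_\ell)\,\triangle\,\langle w\rangle|}{m},\qquad\chi_w=\rho(\delta_w)\,(\kappa_\ell-\kappa_{\ell+1}).$$
Put $\chi_t=\kappa_L$. Choose numbers $\xi_w\in[-1,1]$ for the used nodes and for $t$, let $\xi_s=0$, and define $g=\sum_{w\neq s}\xi_w\chi_w$. Then $g(\emptyset)=0$ and $g(Z)=\xi_t$.

**Increments on allowed edges.** On a wire of stage $\ell$, only layers $\ell-1$ and $\ell$ contribute to $g$. They do so with factors $1-\kappa_\ell$ and $\kappa_\ell$, respectively. In steps 1 and 2, we have $\kappa_\ell=0$ and the block $Z_{\ell-1}$ does not change, so $g$ is constant. In steps 4 and 5, we have $\kappa_\ell=1$ and the block $Z_\ell$ does not change, so $g$ is again constant.

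The sets $\langle w\rangle$ of distinct used nodes in one layer differ in at least $m/2$ players. On the clock path of an arc from $w$ to $w'$, we therefore have $g=(1-\kappa_\ell)\xi_w+\kappa_\ell\xi_{w'}$. So $g$ increases by $(\xi_{w'}-\xi_w)/m$ along each of its clock edges.

**Derivatives everywhere.** We claim that
$$|\Delta_Ig(Y)|=O(m^{-|I|})\qquad\text{for all disjoint }I,Y\subseteq Z\text{ with }|I|\le k.\tag{7}$$
The functions $\delta_w$ and $\kappa_\ell-\kappa_{\ell+1}$ are affine in the indicator vector of $Y$, with coefficients in $\{0,\pm1/m\}$. Their affine extensions are bounded by $2$ on $[0,1]^Z$. Hence $\chi_w$ has a smooth extension whose mixed partial derivatives of order $i\le k$ are $O(m^{-i})$. A discrete derivative is the integral of the corresponding mixed partial derivative over a unit cube. This proves the bound for each $\chi_w$, and it clearly holds for $\chi_t$.

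Moreover, at most one $\chi_w$ in each layer is non-zero somewhere on $\{Y\cup I':I'\subseteq I\}$. Two such nodes would satisfy
$$m/2\le|\langle w\rangle\triangle\langle w'\rangle|<m/8+k+m/8,$$
which contradicts $m\ge4k$. Summing over the $L$ layers proves (7).

**Efficiency.** Fix a non-empty $Q\subseteq\{a,b\}$, and let $v(X)=u_{K\cup Q}(X)\,g(X\cap Z)$. This game vanishes outside $\mathcal R$. Hence $\psi_S(v)=0$ for $|S|<k$, by Lemma 2. Default pairs also contribute nothing, because they have $S\cup T\notin\mathcal R$. For every pair,
$$\Delta_Sv(T)=\Delta_{S\setminus Z}\,u_{K\cup Q}(T\setminus Z)\cdot\Delta_{S\cap Z}\,g(T\cap Z),$$
and the first factor is $0$ or $1$. By (7), the pairs that are neither default nor allowed contribute $O(\eta(\psi))$ in absolute value. For an active pair, the first factor is $1$ exactly when its type occurs in $J^Q$.

Let $E^Q$ be the set of arcs whose type occurs in $J^Q$, and let $F$ be the induced arc weighting. Since $v([d])=\xi_t$, efficiency gives
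$$\Big|\sum_{e=(w,w')\in E^Q}F(e)(\xi_{w'}-\xi_w)-\xi_t\Big|=O(\eta(\psi)).$$
The coefficient of $\xi_w$ is the net inflow at $w$ through $E^Q$, reduced by $1$ if $w=t$. Choose each $\xi_w$ to be the sign of its coefficient. At an inner node, the three choices of $Q$ give the three differences in (6). The choice $Q=\{a,b\}$ also gives $\mathrm{in}_2(t)-1$. Unused nodes contribute zero. Adding the three bounds completes the proof. ∎

### Proof of Theorem 10

Take $L=4$ and $m=\lceil\log_2(rn+1)\rceil$, so that $d-k\ge L(3m+2)$. Index the rows of $M$ modulo $r$. In layers 1 and 2, assign a distinct label to each position $(i,j)$ of $M$. In layer 3, assign distinct labels to the rows $i$ and to one extra node $*$. The arcs are as follows.

| Stage | Colour 1 | Colour 2 |
|---|---|---|
| 1 | $s\to(i,j)$ | $s\to(i,j)$ |
| 2 | $(i,j)\to(i,j)$ | $(i,j)\to(i+1,j)$ |
| 3 | $(i,j)\to i$ if $M_{ij}=1$, otherwise $(i,j)\to*$ | $(i,j)\to i$ if $M_{ij}=-1$, otherwise $(i,j)\to*$ |
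| 4 | $i\to t$ and $*\to t$ | $i\to t$ and $*\to t$ |

Every used node has one outgoing arc of each colour. A balanced flow is therefore determined linearly by its throughputs $\theta(i,j)$ in layer 1, which sum to one.

Balance in layer 2 says that $\theta(i+1,j)=\theta(i,j)$. Thus $\theta(i,j)=y_j/r$ for a probability vector $y$. Balance at row node $i$ says that $(My)_i=0$. Balance at $*$ then follows, because both colours have total weight one. So the polytope of balanced flows is affinely isomorphic to $\Pi(M)$, and Proposition 8 gives the first statement.

For the second statement, it suffices to write the given polytope as $\Pi(M)$, up to affine isomorphism, with $r$ and $n$ polynomial in $B$. Its coordinates are bounded by $2^{\mathrm{poly}(B)}$ (Schrijver, 1986, Chapter 10). After a translation and the addition of slack variables, it has the form $\{y\ge0:Ay=\beta y_0,\ y_0=1\}$, with integer data of polynomial size.

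For each variable $x$, including $y_0$, add a *doubling chain* of polynomial length:
$$x^{(0)}=x,\qquad\bar x^{(j)}=x^{(j)},\qquad x^{(j+1)}=x^{(j)}+\bar x^{(j)}.$$
Then $x^{(j)}=2^jx$. Expanding the data in binary makes all coefficients lie in $\{-1,0,1\}$.

Let $\Sigma$ be the sum of all variables introduced so far. On the polytope, $\Sigma\le2^H$ for some polynomially bounded $H\ge1$. Add a slack variable $x'\ge0$ and, using a fresh doubling chain for $y_0$, impose $\Sigma+x'=2^Hy_0$. In the resulting homogeneous system, the sum of all variables is a fixed positive multiple of $y_0$. Replacing $y_0=1$ by the condition that all variables sum to one therefore only rescales the polytope. ∎

### Proof of Theorem 11

We use two standard facts.

*Codes.* The set $\{0,1\}^n$ contains at least $e^{n/8}$ words at pairwise distance at least $n/4$. This follows by greedy selection, since Hoeffding's inequality bounds the size of a ball of radius $n/4$ by $2^ne^{-n/8}$.

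*Expanders.* For every $q$, there are four permutations $\sigma_1,\dots,\sigma_4$ of $\Omega=(\mathbb Z/q\mathbb Z)^2$ whose associated 8-regular graph has second eigenvalue at most $5\sqrt2$ (Gabber and Galil, 1981; Hoory et al., 2006, Theorem 8.2). Every set $A$ with $|A|\le|\Omega|/2$ then has at least $\gamma|A|$ boundary edges, where $\gamma=(8-5\sqrt2)/2$. Applying this to the level sets of a function $\theta:\Omega\to\mathbb R$ with median $\bar\theta$ gives
$$\gamma\,\|\theta-\bar\theta\|_1\le\sum_{i=1}^4\|\theta-\theta\circ\sigma_i\|_1.\tag{8}$$

**The networks.** All implied constants below depend only on $k$. Take
$$L=7,\qquad m=\Big\lfloor\frac{d-k-14}{21}\Big\rfloor,\qquad q=\Big\lfloor\sqrt{e^{m/8}/2}\Big\rfloor,\qquad N=|\Omega|=q^2.$$
For large $d$, we have $7(3m+2)\le|Z|\le22m$, $m\ge4k$ and $N\ge2^{d/150}$. In each of layers 1 to 5, assign labels to the elements of $\Omega$. In layer 6, assign labels to the elements of $\Omega\times\{0,1\}$. Since $2N\le e^{m/8}$, the labels in each layer can be chosen at pairwise distance at least $m/4$.

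For each $\lambda:\Omega\to\{0,1\}$, define a network with these fixed labels and the following arcs, for all $x\in\Omega$:

- in stage 1, $s\to x$ in both colours;
- in stage $i+1$, for $1\le i\le4$, $x\to x$ in colour 1 and $x\to\sigma_i(x)$ in colour 2;
- in stages 6 and 7, $x\to(x,\lambda(x))\to t$ in both colours.

The constant weighting $1/N$ is balanced. Let $\phi^\lambda$ be the corresponding index from Proposition 8, and let $\eta^\lambda$ denote the leak for this network.

**An index with small leak reveals $\lambda$.** Let $\psi\in W_{d,k}$ and $\eta=\eta^\lambda(\psi)$. For $1\le\ell\le5$, let $\theta_\ell(x)$ be the induced value of $\mathrm{out}_2$ at node $x$ of layer $\ell$. Apply Proposition 9 at both ends of the arcs of stage $i+1$. The two colours give, respectively,
$$\|\theta_i-\theta_{i+1}\|_1=O(\eta),\qquad\|\theta_i-\theta_{i+1}\circ\sigma_i\|_1=O(\eta)\qquad(1\le i\le4).$$
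Hence $\|\theta_5-\theta_5\circ\sigma_i\|_1=O(\eta)$ for each $i$. The bounds at layer 6 and at $t$ give $|\sum_x\theta_5(x)-1|=O(\eta)$. By (8), it follows that $\|\theta_5-1/N\|_1=O(\eta)$.

Let $G_\psi(x,\beta)$ be the average weight of $\psi$ on the typed clock edges of the colour-2 wire from $x$ to $(x,\beta)$ in stage 6. This definition does not involve $\lambda$. We have $G_\psi(x,\lambda(x))=\theta_5(x)$. For $\beta\ne\lambda(x)$, these clock edges are not allowed and have $|S\cap Z|=1$. So $\sum_xG_\psi(x,1-\lambda(x))\le\eta$. With $G_\lambda(x,\beta)=\mathbf 1[\beta=\lambda(x)]/N$, we obtain
$$\|G_\psi-G_\lambda\|_1=O(\eta^\lambda(\psi)).\tag{9}$$

**Mixtures.** Let $\psi$ be a random admissible index with $\mathrm{dist}(\phi^\lambda,\mathbb E\psi)\le\varepsilon$. For each $S$, apply (2) to the family of contexts that are neither default nor allowed. The index $\phi^\lambda$ gives this family weight zero, so $\mathbb E\,\eta^\lambda_S(\psi)\le\varepsilon$.

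At most $2^k(22m)^i$ of the $k$-sets $S$ have $|S\cap Z|=i$. Therefore $\mathbb E\,\eta^\lambda(\psi)=O(\varepsilon)$. By (9), we can choose $\varepsilon>0$, depending only on $k$, such that $\mathbb E\|G_\psi-G_\lambda\|_1\le1/8$. By Markov's inequality, with probability at least $1/2$,
$$\|G_\psi-G_\lambda\|_1<1/4.\tag{10}$$

For (a), choose at least $e^{N/8}$ functions $\lambda$ that pairwise differ in at least $N/4$ places. The corresponding $G_\lambda$ are at pairwise distance at least $1/2$, so no $\psi$ satisfies (10) for two of them. For each of them, some member of $\mathcal E$ satisfies (10). Thus $|\mathcal E|\ge e^{N/8}\ge2^{2^{d/200}}$ for large $d$.

For (b), take $\phi=\phi^\lambda$ for any $\lambda$. If (10) holds, then $G_\psi$ has more than $3N/4$ non-zero entries. Distinct wires have distinct clock edges, so some $S$ has at least $3N/(4d^k)$ contexts of positive weight. For each such context $T$, the coefficient of $v(S\cup T)$ in $\psi_S(v)$ is positive. For large $d$, these are at least $2^{d/200}$ coalitions. ∎

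### Proof of Theorem 12

**Order one.** By Theorem 4, any failure of dominance is witnessed by a single ordering, so the problem is in coNP. Given a formula in variables $2,\dots,d$, let $v(X)=1$ if $1\in X$ and $X\setminus1$ is a non-satisfying assignment, and let $v(X)=0$ otherwise. Take $\mathcal A=\{\{1\}\}$ and $\mathcal B=\emptyset$. Every context of player $1$ occurs for some ordering. Hence dominance holds exactly when the formula is unsatisfiable.

**Higher orders.** Let $k\ge2$. By Lemma 2, the problem can be decided by a linear program of exponential size, so it lies in EXP. We prove hardness in three steps.

*Step 1: from a computation to a matrix.* Fix a language in EXP and an input word. The standard tableau construction gives a circuit with gates $1,\dots,\Gamma$, where $\log\Gamma$ is polynomial in the input length (see Papadimitriou, 1994, Chapter 20). Gate 1 has value 1. Each gate $j\ge2$ is the NAND of two earlier gates $j'$ and $j''$, which can be computed from $j$ and the input in polynomial time. Gate $\Gamma$ has value 1 exactly when the input is accepted.

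Introduce a variable $y(1,0,0)$, and variables $y(j,\alpha,\beta)$ for $j\ge2$ and $\alpha,\beta\in\{0,1\}$. Let $V(j,\omega)$ be the sum of those variables of gate $j$ for which $\mathrm{NAND}(\alpha,\beta)=\omega$. Impose
$$\sum_\beta y(j,\alpha,\beta)=V(j',\alpha),\qquad\sum_\alpha y(j,\alpha,\beta)=V(j'',\beta),\qquad V(\Gamma,1)=0.$$
By induction on $j$, the non-negative solutions of the first two families of equations are exactly the following. At each gate, the variable of the true input pair equals $y(1,0,0)$, and the other variables vanish.

The matrix $M$ of the whole system thus has $\Pi(M)=\emptyset$ exactly when the input is accepted. Its entries lie in $\{-1,0,1\}$, and each can be computed in polynomial time.

*Step 2: from the matrix to a subdivided cube.* Embed the network from the proof of Theorem 10, with binary encodings as labels, in the cube on a set $Z_0$ of polynomial size. We can decide in polynomial time whether an edge is allowed, and with which type. It suffices to read off its stage, colour and step and, for a clock edge, to read the two labels and consult at most one entry of $M$.

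Let $Z=\{z^+,z^-:z\in Z_0\}$. The players of our instance are $K$, $a$, $b$ and $Z$. For $Y\subseteq Z_0$, call $Y^\pm=\{z^+,z^-:z\in Y\}$ a *doubled set*. Replace each allowed edge $(Y,z)$ of type $\tau$ by the two edges
$$Y^\pm\ \to\ Y^\pm\cup z^+\ \to\ (Y\cup z)^\pm.$$
Call these *$\tau$-edges*, and call their common vertex a *$\tau$-midpoint*. A midpoint determines its original edge, and hence its type. Conservation at a midpoint makes its two edges carry equal weight. By Proposition 8 and the proof of Theorem 10, we conclude:

($*$) There are non-negative weightings $J_\tau$, supported on the $\tau$-edges, for which $J^a,J^b,J^{ab}$ are unit flows if and only if $\Pi(M)\ne\emptyset$.

*Step 3: one game that detects these flows.* For $Y\subseteq Z$, define four numbers as follows.

| $Y$ | $h_a$ | $h_{b\vert a}$ | $h_b$ | $h_{a\vert b}$ |
|---|---|---|---|---|
| doubled set | 2 | 4 | 2 | 4 |
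| $a$-midpoint | 2 | 0 | 0 | 2 |
| $(b\vert a)$-midpoint | 0 | 4 | 1 | 3 |
| $b$-midpoint | 0 | 2 | 2 | 0 |
| $(a\vert b)$-midpoint | 1 | 3 | 0 | 4 |
| any other set | 0 | 0 | 0 | 0 |

In every row, $h_a+h_{b|a}=h_b+h_{a|b}$. For $\tau=c|P$, we have $0\le h_\tau(Y)\le2^{|P|+1}$. The upper bound is attained exactly on doubled sets and $\tau$-midpoints.

Put $g_\tau(Y)=-(-2)^{|Y|}h_\tau(Y)$, and define
$$v(K\cup a\cup Y)=g_a(Y),\qquad v(K\cup b\cup Y)=g_b(Y),\qquad v(K\cup\{a,b\}\cup Y)=g_a(Y)+g_{b|a}(Y).$$
Let $v$ vanish on all other coalitions. A circuit for $v$ can be constructed in polynomial time.

Consider an active pair $(S,T)$, given by an edge $(Y,z)$ of type $\tau=c|P$. The identity in each row of the table gives
$$\Delta_Sv(T)=g_\tau(Y\cup z)-g_\tau(Y)=(-2)^{|Y|}\big(2h_\tau(Y\cup z)+h_\tau(Y)\big).$$
Let $\operatorname{sgn}(S)=\pm1$ be the superscript of the member $z\in Z$ of $S$. Since $|T|=|Y|+|P|$,
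$$\operatorname{sgn}(S)\,\Delta_Sv(T)\le6\cdot2^{|T|}.\tag{11}$$

Equality in (11) requires each endpoint of the edge to be a doubled set or a $\tau$-midpoint. By parity, there must be one of each. The only doubled sets adjacent to a midpoint are the ends of its own two edges, so the edge is a $\tau$-edge. Conversely, a $\tau$-edge has $\operatorname{sgn}(S)=(-1)^{|Y|}$, and equality holds.

An active pair covers $2^{|T|}$ coalitions, all in $\mathcal R$. By (11) and (3), every admissible index satisfies
$$\sum_{S\text{ active}}\operatorname{sgn}(S)\,\phi_S(v)\ \le\ 6\sum_{(S,T)\text{ active}}p(S,T)\,2^{|T|}\ \le\ 6|\mathcal R|.$$
The first inequality is an equality exactly when each $J_\tau$ is supported on $\tau$-edges. The second is an equality exactly when the active pairs alone cover every member of $\mathcal R$ with weight one. By Lemma 6 and ($*$), some admissible index attains $6|\mathcal R|=18(2^{|Z|}-1)$ if and only if $\Pi(M)\ne\emptyset$.

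Finally, let $\mathcal A$ and $\mathcal B$ be the active sets of sign $-1$ and $+1$, respectively. Choose $S_0\in\mathcal A$, and put $v'=v+6|\mathcal R|\,u_{S_0}$. By (1), this adds $6|\mathcal R|$ to $\phi_{S_0}$ and changes no other attribution of order $k$. Dominance therefore holds for $(v',\mathcal A,\mathcal B)$ exactly when $\Pi(M)=\emptyset$, that is, exactly when the input is accepted. ∎

## References

P. Barceló, R. Cominetti and M. Morgado. When is the computation of a feature attribution method tractable? arXiv:2501.02356, 2025.

J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17, 2006.

D. Dobkin, R. J. Lipton and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8, 1979.

J.-C. Falmagne. A representation theorem for finite random scale systems. *Journal of Mathematical Psychology*, 18, 1978.

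S. Fiorini. A short proof of a theorem of Falmagne. *Journal of Mathematical Psychology*, 48, 2004.

C. Frye, C. Rowat and I. Feige. Asymmetric Shapley values: incorporating causal knowledge into model-agnostic explainability. *Advances in Neural Information Processing Systems*, 33, 2020.

K. Fujimoto, I. Kojadinovic and J.-L. Marichal. Axiomatic characterizations of probabilistic and cardinal-probabilistic interaction indices. *Games and Economic Behavior*, 55, 2006.

O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, 22, 1981.

A. Gevaert and Y. Saeys. Unifying attribution-based explanations using functional decomposition. arXiv:2412.13623, 2024.

M. Grabisch and P. Miranda. On the vertices of the $k$-additive core. arXiv:0809.2525, 2008.

R. Hemmecke, J. Morton, A. Shiu, B. Sturmfels and O. Wienand. Three counter-examples on semi-graphoids. *Combinatorics, Probability and Computing*, 17, 2008.

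S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43, 2006.

M. Il Idrissi, A. Fernandes Machado and A. Charpentier. Beyond Shapley values: cooperative games for the interpretation of machine learning models. arXiv:2506.13900, 2025.

A. Itai. Two-commodity flow. *Journal of the ACM*, 25, 1978.

T. Kashimura, T. Sei, A. Takemura and K. Tanaka. Properties of semi-elementary imsets as sums of elementary imsets. arXiv:1105.6027, 2011.

C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control*, 71, 1986.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

M. Sundararajan, K. Dhamdhere and A. Agarwal. The Shapley Taylor interaction index. *International Conference on Machine Learning*, 2020.

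G. Uribarri and A. Matakos. The price of exact Shapley values: lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.

R. J. Weber. Probabilistic values for games. In *The Shapley Value: Essays in Honor of Lloyd S. Shapley*. Cambridge University Press, 1988.
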